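# Preconditioned ℓ¹+ℓ¹ Inversion with Randomly Located Impulsive Noise: The Sharp Threshold for Linear Functionals over All Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of $m$ linear measurements in $n$ unknowns, with $\ln n=m^{o(1)}$, in which each datum is replaced by an arbitrary value independently with probability $\eta$. The benchmark is the median optimal worst-case error of an ideal experiment that supplies a random fraction $m^{-\theta}$ of the data free of impulses, where $0<\theta<1$ and $1/\theta$ is not an integer. Over all matrices, the critical noise rate is exactly $1-2^{-1/\lfloor 1/\theta\rfloor}$. Below it, for large $m$, every matrix and every prescribed linear functional, an $\ell^1+\ell^1$ problem with a sparse preconditioner attains the benchmark on the $\ell^1$ ball within a factor 25, with high probability. The preconditioner is computed in polynomially many real operations. At or above this rate there are matrices for which no method attains any constant factor. For independent symmetric impulses, every fixed $\eta<1$ is allowed. On the Euclidean ball, below the critical rate, one semidefinite program attains the benchmark within a factor 6 in all seminorms simultaneously.

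## 1. Introduction

This paper concerns a linear system with an arbitrary matrix $A\in\mathbb R^{m\times n}$, $m\ge2$, and data

$$y^\delta=Ax^\dagger+e+d,\qquad \|d\|_2\le\delta. \tag{1}$$

The vector $d$ is small dense noise. The impulsive noise $e$ has unbounded entries and occupies a random set of density $\eta$. A standard method for (1) is $\ell^1+\ell^1$ regularization,

$$\min_x\ \|Ax-y^\delta\|_1+\alpha\|x\|_1. \tag{2}$$

Ding, Zhao and Dou [1] studied (2) with the aim of treating ill-conditioned operators, and tested their algorithm on inpainting with salt-and-pepper noise. Their error bounds involve the total noise level $\|e+d\|_1$, so they do not explain why large impulses can be harmless. Indeed, (2) can fail on very easy problems. Take $n=1$ and $A_i=3^i$. Any one correct datum determines $x^\dagger$, but if the last datum is replaced by zero, then (2) returns zero for every $\alpha$.

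The inpainting experiment of [1] contains two kinds of damage: missing data at known positions and wrong data at unknown positions. It suggests a question that makes sense for every operator. *If a quantity can be recovered from a random part of the clean data, can it be recovered equally well from all the data when some are wrong?*

Most guarantees for $\ell^1$ fidelity concern Gaussian or incoherent measurements [2–6]. For smoothing operators, [7, 8] give rates in terms of the size of the corrupted set. Oblivious outliers are treated in [9] under a spreadness condition.

For general matrices, the closest results are the following. Diakonikolas, Park and Tzamos [10] rescale the rows by Forster's transform [11]. They recover $x^\dagger$ exactly from $\tilde O(n^3)$ samples in general position when $\eta<1/2$ and $d=0$. Chen, Koehler, Moitra and Yau [12] allow arbitrary bounded rows and $\eta<1/2$. They bound the prediction error, and their bound contains a term of order $m^{-1/4}$ even when $d=0$. For worst-case positions, [13] gives computable risk bounds and [14] characterizes the recoverable information. Reductions from random errors to random erasures are known for Reed–Muller codes [15].

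We answer the question for every matrix by replacing (2) with

$$\min_x\ \|B(Ax-y^\delta)\|_1+\alpha\|x\|_1, \tag{3}$$

where each row of $B$ has at most $k$ nonzero entries. Fix a functional $\xi$, and let $r$ be the median optimal error for $\xi$ on the unit $\ell^1$ ball, given a random fraction $p$ of the data without impulses and with dense noise of norm at most $\sigma$. Suppose that $(1-\eta)^k>1/2$ and that $p$ is below $m^{-1/(k+1)}$ by the factor specified in (6). Theorem 12 constructs $B$, independently of the data, such that with high probability every minimizer of (3) with $\alpha=12r$ satisfies

$$|\langle\xi,\hat x-x^\dagger\rangle|\le r\,\bigl(24\|x^\dagger\|_1+\delta/\sigma\bigr). \tag{4}$$

No injectivity, incoherence or source condition is assumed. Thus, for fixed $k$ and $\eta<1-2^{-1/k}$, about $M^{1+1/k}$ noisy data are as good as $M$ clean ones, up to logarithms. Theorem 4 shows that the resulting threshold is sharp.

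The construction minimizes a log-determinant potential, as in [11, 16], but also optimizes over partitions of the measurements into small groups. The main new step shows that, in the resulting geometry, a random set of measurements splits into nearly orthogonal groups of size at most $k$. The concentration argument for the $\ell^1$ fidelity adapts [17, 18].

The paper is organized as follows. Section 2 gives the assumptions and the lower bound. Section 3 studies clusters of measurements. Section 4 computes the rows of the preconditioner. Section 5 chooses their weights and proves the main theorem. Section 6 treats recovery of the whole solution.

## 2. Recovery Properties

*2.1. Notation and Assumptions.* We write $[m]=\{1,\dots,m\}$, and $A_G$ for the rows of $A$ indexed by $G$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. Throughout, $\sigma>0$ is fixed, and $\Omega\subset[m]$ contains each index independently with probability $p>0$. Operation counts refer to real arithmetic, including elementary functions and spectral decompositions.

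*Definition 1.* For a seminorm $N$ and $\nu\in\{1,2\}$, let

$$\operatorname{rad}_\nu(N,\Omega)=\max\{N(x):\ \|x\|_\nu\le1,\ \|A_\Omega x\|_2\le\sigma\}.$$

A number $r>0$ is an *$\ell^\nu$ clean bound* for $N$ if $\mathbb P(\operatorname{rad}_\nu(N,\Omega)\le r)\ge1/2$. A clean bound for $\xi\in\mathbb R^n$ means one for $N=|\langle\xi,\cdot\rangle|$.

Every method that sees $A_\Omega x$ with noise of norm at most $\sigma$ has worst-case error at least $\operatorname{rad}_\nu$ on the unit ball, because both $x$ and $-x$ in the definition are compatible with zero data. For functionals this is the exact optimal error [19]. Indeed, convex duality gives, with $\nu'$ the conjugate exponent,

$$\operatorname{rad}_\nu(\xi,\Omega)=\min_{\operatorname{supp}u\subset\Omega}\bigl(\|\xi-A^Tu\|_{\nu'}+\sigma\|u\|_2\bigr). \tag{5}$$

Fix an integer $1\le k\le m$.

*Assumption 2.* One of the following holds.

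(i) *Arbitrary impulses.* A set $T$ contains each index independently with probability at most $\eta$, and $e$ is any vector supported in $T$. We require $g:=2(1-\eta)^k-1>0$.

(ii) *Symmetric impulses.* The entries of $e$ are independent and symmetric, and $\mathbb P(e_i\ne0)\le\eta<1$. We put $T=\operatorname{supp}e$ and $g:=(1-\eta)^k$.

*Assumption 3.* With a failure probability $\rho\in(0,1)$, $L=\ln(2mn/\rho)$, and a sufficiently small absolute constant $c_0>0$,

$$p\le c_0\,g^2k^{-9}L^{-3}\,m^{-1/(k+1)}. \tag{6}$$

We use the parameters

$$a=\frac1{8(k\ln m+4)},\quad \varepsilon=\frac ak,\quad \kappa=C_1\sqrt{kL},\quad \Lambda=\Bigl(\frac g{32\kappa}\Bigr)^2,\quad \tau=\frac\Lambda{k^2}. \tag{7}$$

The absolute constant $C_1\ge1$ is chosen in Proposition 9. Let $R$ be the least power of two with $R\ge576k^2/(\tau\varepsilon^2)$, and put $q=1/R$. Then $R=O(k^9L^3/g^2)$. We choose $c_0$ so that (6) implies

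$$p\le\tfrac12\,q\,m^{-1/(k+1)}. \tag{8}$$

*2.2. A Limit for All Methods.* The following example is a linear version of the tribes construction [20].

**Theorem 4.** *Suppose that $2m^{-1/k}\le p\le1$ and $(1-\eta)^k\le1/2$. Let $T$ contain each index independently with probability $\eta$. There exist $A$ with $n\le m$ and a functional $\xi$ such that:*

(a) *For every $\sigma>0$, the number $\sigma\sqrt k$ is both an $\ell^1$ and an $\ell^2$ clean bound for $\xi$.*

(b) *For every estimator there are $x^\dagger$ with $\|x^\dagger\|_1\le1$ and impulses supported in $T$ such that, even with $d=0$, the error in $\langle\xi,x^\dagger\rangle$ is at least $1/2$ with probability at least $3/8$.*

*Proof.* Form $J=\lfloor m/k\rfloor$ groups of $k$ rows, and let the remaining rows be zero. The unknowns are $x_0$ and $x_{j,l}$ for $1\le j\le J$, $1\le l<k$. With $K=8m^2$, group $j$ measures

$$Kx_{j,1},\ \dots,\ Kx_{j,k-1},\quad x_0-K\sum_{l<k}x_{j,l}.$$

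Let $\langle\xi,x\rangle=x_0$. Each group sums to $x_0$, so $\operatorname{rad}_\nu\le\sigma\sqrt k$ whenever $\Omega$ contains a group. Since $Jp^k\ge2^k/(2k)\ge1$, this has probability at least $1-e^{-1}$. This proves (a).

For (b), take $x_0=\pm1/2$ with a uniform sign. Take the other unknowns independent and uniform on $[-1/(2m),1/(2m)]$. Each group meets $T$ with probability at least $1/2$. By independent thinning, select groups meeting $T$ so that each group is selected with probability exactly $1/2$. In each selected group, add $-2x_0$ at its first index in $T$.

The observed group sums are now independent and uniform on $\{\pm1/2\}$, whatever the sign of $x_0$. Given $x_0$ and the impulses, the first $k-1$ data of the groups are independent and uniform on intervals of length $K/m$. These intervals are centered at zero, except for at most $J$ that are shifted by one.

For either sign, the law of the data is therefore within total variation distance $Jm/K\le1/8$ of one fixed law. Any estimator thus misses the sign of $x_0$ with probability at least $3/8$. Some fixed $x^\dagger$ does at least as badly as this average. ∎

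## 3. Clusters of Measurements

Let $v_1,\dots,v_m$ be linearly independent vectors in a Euclidean space. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in S\}$.

*Definition 5.* Disjoint sets $S,S'$ are *separated* if $\|P_SP_{S'}\|\le\varepsilon$, and *linked* otherwise. A partition is separated if its parts are pairwise separated. A nonempty set is a *cluster* if its only separated partition is the trivial one. A cluster is *small* if it has at most $k$ elements.

**Lemma 6.**

(a) *Every $U\subset[m]$ has a unique separated partition $\pi(U)$ into clusters. If $G\in\pi(U)$, then $\pi(U\setminus G)=\pi(U)\setminus\{G\}$.*

(b) *Every cluster with at least two elements is the union of two linked clusters. A cluster that is not small contains two linked small clusters of total size greater than $k$.*

(c) *If $|U|\le k$, then $P_U\preceq2\sum_{S\in\pi(U)}P_S$.*

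*Proof.* Subsets of separated sets are separated. Hence a cluster contained in $U$ lies in one part of any separated partition of $U$. This gives uniqueness in (a), and shows that the union of two linked clusters is a cluster.

For existence, start from singletons and merge linked parts until none remain. The second claim of (a) follows from uniqueness. For (b), run this process inside the cluster, and take respectively the last merge and the first merge that exceeds size $k$.

For (c), write $P_Uz=\sum_Sz_S$ with $z_S\in\operatorname{ran}P_S$. Since $k\varepsilon\le1/2$, separation gives $\|P_Uz\|_2^2\ge\frac12\sum\|z_S\|_2^2$. Now apply Cauchy–Schwarz to $\|P_Uz\|_2^2=\sum\langle P_Sz,z_S\rangle$. ∎

**Lemma 7.** *Assume (8) and*

$$M:=\sum_{G\text{ small cluster}}q^{|G|}P_G\preceq\frac{\varepsilon^2}{16k}I. \tag{9}$$

*Then $\mathbb P\bigl(\|P_\Omega z\|_2^2\le\frac12\|z\|_2^2\bigr)\ge9/10$ for every fixed $z$.*

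*Proof. Step 1: large clusters are unlikely.* For a small cluster $S$, the sum of $q^{|S'|}$ over the small clusters $S'$ linked to $S$ is at most $\varepsilon^{-2}\operatorname{tr}(P_SM)\le1/16$.

Let $N_1$ be the sum of $q^{|S|}$ over small clusters. Let $N_2$ be the sum of $q^{|S|+|S'|}$ over ordered linked pairs of small clusters. We have shown $N_2\le N_1/16$, and Lemma 6(b) gives $N_1\le mq+N_2$. Hence $N_2\le mq/15$. By Lemma 6(b) and (8), the probability that $\pi(\Omega)$ has a part that is not small is at most $(p/q)^{k+1}N_2\le1/60$.

*Step 2: revealing the parts.* Give the parts of $\pi(\Omega)$ independent uniform arrival times in $[0,1]$. For a family $\mathcal H$ of sets, put

$$Z_t(\mathcal H)=\sum_{U:\ \pi(U)\supset\mathcal H}\mathbb P(\Omega=U)\,(1-t)^{|\pi(U)|-|\mathcal H|}.$$

If exactly the parts in $\mathcal H$ have arrived before time $t$, the conditional law of $\Omega$ given the past is proportional to these summands. Each remaining part arrives at rate $1/(1-t)$. So the conditional arrival rate of $G\notin\mathcal H$ is $Z_t(\mathcal H\cup\{G\})/Z_t(\mathcal H)$.

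By Lemma 6(a), the injection $U\mapsto U\setminus G$ matches each summand of the numerator with $(p/(1-p))^{|G|}$ times a summand of the denominator. Therefore

$$\text{the arrival rate of }G\text{ is always at most }q^{|G|}. \tag{10}$$

*Step 3: growth of the span.* Let $\Pi_t$ project onto the span of the small parts that have arrived by time $t$. Call a small cluster *free* if it is disjoint and separated from each of these parts. An arriving small part is free just before it arrives. Let $\vartheta$ be the first time at which some free $G$ has $\operatorname{tr}(\Pi_tP_G)>a$, with $\vartheta=\infty$ if there is none.

Suppose a small part $S$ arrives at a time $t\le\vartheta$, and write $\Pi=\Pi_{t-}$. If the columns of $E$ are an orthonormal basis of $\operatorname{ran}P_S$, then $\|E^T\Pi E\|\le a\le1/2$. The increment of the projection is

$$\Delta\Pi=(I-\Pi)E(I-E^T\Pi E)^{-1}E^T(I-\Pi)\preceq2(I-\Pi)P_S(I-\Pi). \tag{11}$$

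By (9)–(11), the drift of $\Pi_{t\wedge\vartheta}$ is at most $\varepsilon^2I/(8k)$. Markov's inequality gives

$$\mathbb P\bigl(\|\Pi_{1\wedge\vartheta}z\|_2^2>\tfrac12\|z\|_2^2\bigr)\le\varepsilon^2/4. \tag{12}$$

It remains to bound $\mathbb P(\vartheta\le1)$. Fix a small cluster $G$. Let $X_t$ be the sum of the increments of $\operatorname{tr}(\Pi P_G)$ at those arrivals, up to time $t\wedge\vartheta$, after which $G$ is still free. By (11), each such increment is at most

$$2\bigl(\|P_SP_G\|_F+\|P_S\Pi\|\,\|\Pi P_G\|_F\bigr)^2\le2(\sqrt k\,\varepsilon+a)^2\le8a^2.$$

The drift of $X_t$ is at most $\varepsilon^2/8\le a^2/8$. Since $e^x-1\le2x$ on $[0,1]$, the process $\exp(X_t/(8a^2)-t/32)$ is a supermartingale. Thus

$$\mathbb P(X_1>a)\le e^{1-1/(8a)}=e^{-3}m^{-k}.$$

A cluster that triggers $\vartheta$ has been free throughout, so it has $X_1>a$. There are at most $m^k$ small clusters, whence $\mathbb P(\vartheta\le1)\le e^{-3}$.

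If all parts are small and $\vartheta=\infty$, then $\Pi_{1\wedge\vartheta}=P_\Omega$. The three failure probabilities sum to $1/60+\varepsilon^2/4+e^{-3}<1/10$. ∎

## 4. Computation of the Preconditioner

We now find a geometry in which (9) holds. Fix $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $0<\gamma_j\le1$. Suppose for the moment that $R\le m$.

We need a small family of colorings. By [21], there is an explicit multiset of $N$-bit strings, of size polynomial in $t$, $\ln N$ and $1/\zeta$, in which every pattern on any $t$ positions has frequency within $\zeta$ of $2^{-t}$. Take $N=2m\log_2R$, $t=2k\log_2R$ and $\zeta=R^{-2k}/2$. This gives a multiset $\mathcal X$ of colorings $\chi:[m]\to[R]$, of size $(R^k\ln2m)^{O(1)}$. For uniform $\chi\in\mathcal X$ and $1\le|G|\le2k$,

$$\tfrac12q^{|G|-1}\le\mathbb P_\chi(G\text{ is monochromatic})\le\tfrac32q^{|G|-1}. \tag{13}$$

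A *state* consists of a positive definite $n\times n$ matrix $\Sigma$ and partitions $\mathcal P_{l,\chi}$ of $[m]$, for $1\le l\le k$ and $\chi\in\mathcal X$. The blocks of $\mathcal P_{l,\chi}$ are $\chi$-monochromatic and have size at most $l$. Put $w=\tau/|\mathcal X|$ and

$$K_G=A_G\Sigma A_G^T+\sigma^2I,\qquad f(G)=\ln\det K_G,\qquad f(\emptyset)=0,$$

$$W=w\sum_{l,\chi}\sum_{G\in\mathcal P_{l,\chi}}K_G^{-1},\qquad Q=\Gamma^{-1}+A^TWA. \tag{14}$$

Here $K_G^{-1}$ is extended by zero to an $m\times m$ matrix. Note that $W\preceq k\tau\sigma^{-2}I$.

Projections and clusters refer to the rows $v_i$ of $V=[A\Sigma^{1/2},\ \sigma I]$. These rows are linearly independent, and $K_G$ is the Gram matrix of $(v_i)_{i\in G}$. *Extracting* $G$ from a partition means removing its elements from their blocks and making $G$ a new block.

> **Algorithm 1.** Start with $\Sigma=\Gamma$ and partitions into singletons.
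>
> (1) If $\Sigma Q$ has an eigenvalue outside $[1/2,2]$, replace $\Sigma$ by $Q^{-1}$ and return to (1).
>
> (2) For $l=1,\dots,k$ in turn, look for a coloring $\chi$ and a $\chi$-monochromatic cluster of size $l$ whose extraction lowers $\sum_{S\in\mathcal P_{l,\chi}}f(S)$ by more than $\varepsilon^2/2$. At the first success, extract it and return to (1).
>
> (3) Stop.

**Lemma 8.** *Suppose that step (1) makes no change, and that step (2) finds no extraction at sizes $1,\dots,l$. Then*

$$M_l:=\sum_{G\text{ cluster},\ |G|=l}q^lP_G\preceq\mu I,\qquad\mu=\frac{\varepsilon^2}{48k^2}.$$

*Proof.* We have $w\sum_{l',\chi}\sum_{S\in\mathcal P_{l',\chi}}P_S=V^TWV$. The norm of this matrix is at most $\|\Sigma^{1/2}A^TWA\Sigma^{1/2}\|+\sigma^2\|W\|\le3$. Hence

$$\mathbb E_\chi\sum_{S\in\mathcal P_{l,\chi}}P_S\preceq\frac3\tau I. \tag{15}$$

For disjoint sets, the formula for Gram determinants in terms of principal angles gives

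$$\mathcal I(S,S'):=f(S)+f(S')-f(S\cup S')=-\ln\det(I-P_SP_{S'}P_S).$$

Thus $\mathcal I(S,S')\ge\|P_SP_{S'}\|^2$, and $f$ is subadditive. Also $\mathcal I(S,S')\le2\operatorname{tr}(P_SP_{S'})$ whenever this trace is at most $1/2$.

We argue by induction on $l$. Fix a cluster $G$ of size $l$ and condition on $G$ being monochromatic. Let $Y$ be the sum of $\operatorname{tr}(P_GP_{S'})$ over the clusters $S'$ of size less than $l$ that are disjoint from $G$ and have entirely its color. By (13) and induction, $\mathbb EY\le3k^2\mu=\varepsilon^2/16$. So $Y\le\varepsilon^2/8$ with conditional probability at least $1/2$.

We claim that in this case $G\in\mathcal P_{l,\chi}$. Otherwise $G$ meets at least two blocks, since blocks have size at most $l$. With sums over the blocks $S$ that meet $G$, extraction changes the cost by

$$-\Bigl(\sum_Sf(S\cap G)-f(G)\Bigr)+\sum_S\mathcal I(S\cap G,S\setminus G). \tag{16}$$

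Since $G$ is a cluster, two of the sets $S\cap G$ are linked. By subadditivity, the bracket exceeds $\varepsilon^2$.

Each $S\setminus G$ has fewer than $l$ elements and has the color of $G$. Lemma 6(c) therefore gives $\sum_S\operatorname{tr}(P_GP_{S\setminus G})\le2Y$. The last sum in (16) is then at most $4Y\le\varepsilon^2/2$. So step (2) would have found an extraction, and the claim follows.

Consequently $\mathbb P_\chi(G\in\mathcal P_{l,\chi})\ge q^{l-1}/4$. By (15), $M_l\preceq(12q/\tau)I\preceq\mu I$. ∎

**Proposition 9.** *Let Assumption 3 hold. In $(mnR^k)^{O(1)}\ln(2+\|A\|/\sigma)$ operations one can compute $w>0$ and an indexed family $\mathcal B$ of vectors in $\mathbb R^m$, each with at most $k$ nonzero entries. The family is divided into layers, and the vectors within a layer have disjoint supports. With*

$$\varphi_b=A^Tb,\qquad W=w\sum_{b\in\mathcal B}bb^T,\qquad Q=\Gamma^{-1}+A^TWA,$$

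*the following hold.*

(a) *There are at most $\Lambda/w$ layers, $W\preceq\Lambda\sigma^{-2}I$, and $4|\mathcal B|(n+|\mathcal B|)e^{-\kappa^2/32}\le\rho/n$.*

(b) *$\varphi_b^TQ^{-1}\varphi_b\le2$ for all $b$.*

(c) *$\xi^TQ^{-1}\xi\le4r^2$ for all $\xi$ and $r$ such that*

$$\mathbb P\Bigl(\min_{\operatorname{supp}u\subset\Omega}\bigl(\|\Gamma^{1/2}(\xi-A^Tu)\|_2+\sigma\|u\|_2\bigr)\le r\Bigr)\ge\frac12. \tag{17}$$

*Proof.* If $R>m$, then (8) gives $\mathbb P(\Omega=\emptyset)>1/2$. Hence (17) implies $\xi^T\Gamma\xi\le r^2$, and the empty family works. Suppose $R\le m$, and run Algorithm 1.

*Termination.* Consider the potential

$$\Phi=\operatorname{tr}(\Gamma^{-1}\Sigma)-\ln\det(\Gamma^{-1}\Sigma)+w\sum_{l,\chi}\sum_{G\in\mathcal P_{l,\chi}}f(G).$$

The first and last terms together are concave in $\Sigma$, with gradient $Q$. Replacing $\Sigma$ by $Q^{-1}$ therefore lowers $\Phi$ by at least $\sum_i(s_i-1-\ln s_i)$, where the $s_i$ are the eigenvalues of $\Sigma Q$. In step (1) this exceeds $1/6$. An extraction lowers $\Phi$ by more than $w\varepsilon^2/2$.

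Always $\Phi\ge n+k\tau m\ln\sigma^2$, and initially $\Phi\le n+k\tau m\ln(\sigma^2+\|A\|^2)$. So there are at most $2km|\mathcal X|\varepsilon^{-2}\ln(1+\|A\|^2/\sigma^2)$ changes.

When step (2) reaches size $l$, taking traces in Lemma 8 shows that there are at most $mR^j$ clusters of each size $j<l$. By Lemma 6(b), those of size $l$ are found by testing pairs of smaller ones. This proves the operation count.

*The family.* At termination, $\Sigma\preceq\Gamma$ and $Q^{-1}\preceq2\Sigma$. Let $\mathcal B$ consist of the rows of $K_G^{-1/2}$, extended by zero, for all blocks $G$ of all the partitions. Then $W$ agrees with (14). For each $(l,\chi)$ and $i\le k$, the $i$-th rows of the blocks form a layer. Empty layers are discarded.

There are at most $k^2|\mathcal X|=\Lambda/w$ layers, and $k\tau\le\Lambda$. Since $R\le m$, we have $|\mathcal B|=km|\mathcal X|\le(2m)^{Ck}$ with an absolute constant $C$ that does not depend on $C_1$. Choosing $C_1$ large gives (a). For (b),

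$$\varphi_b^TQ^{-1}\varphi_b\le2\varphi_b^T\Sigma\varphi_b\le2b^TK_Gb=2.$$

For (c), Lemma 8 gives (9). Put $z=(\Sigma^{1/2}\xi,0)$. By Lemma 7, some realization of $\Omega$ satisfies both the event in (17) and $\|P_\Omega z\|_2^2\le\frac12\|z\|_2^2$. With the corresponding $u$,

$$\tfrac12\xi^T\Sigma\xi\le\|z-P_\Omega z\|_2^2\le\|z-V^Tu\|_2^2\le\|\Gamma^{1/2}(\xi-A^Tu)\|_2^2+\sigma^2\|u\|_2^2\le r^2.$$

Since $Q^{-1}\preceq2\Sigma$, this proves (c). ∎

## 5. Choice of the Weights and the Parameter α

Keep the family of Proposition 9, and let $\xi,r$ satisfy (17). For $\varphi\in\mathbb R^n$ define

$$c_j(\varphi)=(Q^{-1}\varphi)_j/\gamma_j\quad(j\in[n]),\qquad c_b(\varphi)=\varphi_b^TQ^{-1}\varphi\quad(b\in\mathcal B).$$

The definition of $Q$ gives, for all $h\in\mathbb R^n$,

$$\langle\varphi,h\rangle=\sum_jc_j(\varphi)h_j+w\sum_bc_b(\varphi)\langle\varphi_b,h\rangle, \tag{18}$$

$$\sum_j\gamma_jc_j(\varphi)^2+w\sum_bc_b(\varphi)^2=\varphi^TQ^{-1}\varphi. \tag{19}$$

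Let $\iota$ range over the disjoint union of $[n]$ and $\mathcal B$. Define weights $\omega_b\ge0$ and numbers $s_\iota\ge0$ by

$$\omega_b^2=\frac4{g^2}c_b(\xi)^2+\frac14s_b^2,\qquad s_\iota^2=w\sum_{b'}\omega_{b'}^2c_\iota(\varphi_{b'})^2. \tag{20}$$

This is a linear system for $(\omega_b^2)$. By (19) and Proposition 9(b), the map $(\omega_b^2)\mapsto(s_b^2/4)$ preserves positivity and has $\ell^1$ operator norm at most $1/2$. Its Neumann series gives a nonnegative solution. Using also Proposition 9(c), we obtain

$$s_b\le2\omega_b,\qquad w\sum_b\omega_b^2\le\frac{32r^2}{g^2},\qquad\sum_j\gamma_js_j^2\le\frac{64r^2}{g^2}. \tag{21}$$

Let $B_\gamma$ have rows $w\omega_bb^T$, and put $\Psi(h)=\|B_\gamma Ah\|_1$. For a layer $\lambda$, define

$$t_{\lambda,\iota}=\Bigl(\sum_{b\in\lambda}\omega_b^2c_\iota(\varphi_b)^2\Bigr)^{1/2},\qquad N_\lambda(h)=\sum_jt_{\lambda,j}|h_j|+w\sum_{b\in\mathcal B}t_{\lambda,b}|\langle\varphi_b,h\rangle|.$$

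Cauchy–Schwarz and Proposition 9(a) give $w\sum_\lambda t_{\lambda,\iota}\le\sqrt\Lambda\,s_\iota$. Hence

$$w\sum_\lambda N_\lambda(h)\le\sqrt\Lambda\Bigl(\sum_js_j|h_j|+2\Psi(h)\Bigr). \tag{22}$$

**Lemma 10.** *Let $(\zeta_b)_{b\in\lambda}$ be independent and centered, with $|\zeta_b|\le1$. Let $\psi(t)=t$ or $\psi(t)=|t|$. With probability at least $1-2(n+|\mathcal B|)e^{-\kappa^2/32}$,*

$$\Bigl|\sum_{b\in\lambda}\zeta_b\,\omega_b\,\psi(\langle\varphi_b,h\rangle)\Bigr|\le\kappa N_\lambda(h)\quad\text{for all }h.$$

*Proof.* Let $Z$ be the supremum of the left side over $N_\lambda(h)\le1$. By (18), $|\omega_b\langle\varphi_b,h\rangle|\le N_\lambda(h)$ for $b\in\lambda$, so $Z$ is bounded. Let $\epsilon_b$ be independent uniform signs.

The contraction principle [22, Theorem 4.12] states that, for convex increasing $F\ge0$, contractions $\psi_b$ vanishing at zero, and suprema over a bounded set,

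$$\mathbb EF\Bigl(\tfrac12\sup_t\Bigl|\sum\epsilon_b\psi_b(t_b)\Bigr|\Bigr)\le\mathbb EF\Bigl(\sup_t\Bigl|\sum\epsilon_bt_b\Bigr|\Bigr).$$

Together with symmetrization, it gives $\mathbb Ee^{sZ}\le\mathbb Ee^{4sZ'}$ for $s>0$, where by (18)

$$Z':=\sup_{N_\lambda(h)\le1}\Bigl|\sum_{b\in\lambda}\epsilon_b\omega_b\langle\varphi_b,h\rangle\Bigr|\le\max_\iota\frac{\bigl|\sum_{b\in\lambda}\epsilon_b\omega_bc_\iota(\varphi_b)\bigr|}{t_{\lambda,\iota}},$$

with $0/0=0$. Each quotient is the modulus of a Rademacher sum of variance at most one. Thus $\mathbb Ee^{sZ}\le2(n+|\mathcal B|)e^{8s^2}$. Apply Markov's inequality with $s=\kappa/16$, and use homogeneity in $h$. ∎

**Lemma 11.** *Let Assumption 2 hold, and put $\beta_j=|c_j(\xi)|+gs_j/16$. Then*

$$\sum_j\gamma_j\beta_j^2\le(5r/2)^2,\qquad\|B_\gamma d\|_1\le\frac r{2\sigma}\|d\|_2\quad\text{for all }d. \tag{23}$$

*Moreover, with probability at least $1-\rho/n$,*

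$$\|B_\gamma(Ah-e)\|_1-\|B_\gamma e\|_1\ge|\langle\xi,h\rangle|-\sum_j\beta_j|h_j|\quad\text{for all }h. \tag{24}$$

*In case (i), this holds simultaneously for all $e$ supported in $T$.*

*Proof.* The first bound in (23) follows from (19), (21) and the triangle inequality. For the second,

$$\|B_\gamma d\|_1\le\Bigl(w\sum\omega_b^2\Bigr)^{1/2}(d^TWd)^{1/2}\le\frac{\sqrt{32\Lambda}\,r}{g\sigma}\|d\|_2\le\frac r{2\sigma}\|d\|_2.$$

Let $I_b$ be the indicator that $\operatorname{supp}b$ misses $T$. These indicators are independent within a layer, and $\mathbb EI_b\ge(1-\eta)^k$. Write $t=\langle\varphi_b,h\rangle$ and $v=\langle b,e\rangle$. We use

$$|t-v|-|v|\ge\begin{cases}(2I_b-1)|t|&\text{in case (i)},\\ I_b|t|-\operatorname{sign}(v)\,t&\text{in case (ii)}.\end{cases}$$

In every layer, apply Lemma 10 to $\zeta_b=I_b-\mathbb EI_b$ with $\psi(t)=|t|$. In case (ii), apply it also with $\psi(t)=t$ to $\zeta_b=\operatorname{sign}\langle b,e\rangle$, where $\operatorname{sign}0=0$. These signs are centered and independent within a layer. By Proposition 9(a), all the resulting estimates hold with probability at least $1-\rho/n$.

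In both cases, (22) and $\kappa\sqrt\Lambda=g/32$ show that the left side of (24) is at least

$$g\Psi(h)-2\kappa w\sum_\lambda N_\lambda(h)\ge\frac{7g}8\Psi(h)-\frac g{16}\sum_js_j|h_j|.$$

Finally, (18) and $|c_b(\xi)|\le g\omega_b/2$ give $|\langle\xi,h\rangle|\le\sum_j|c_j(\xi)||h_j|+\frac g2\Psi(h)$. This proves (24). ∎

**Theorem 12.** *Let Assumptions 2 and 3 hold. Let $A$ be any matrix, and let $r$ be an $\ell^1$ clean bound for $\xi$. From $A$, $\xi$, $r$ and the parameters one can compute, in $(mnR^k)^{O(1)}\ln(2+\|A\|/\sigma)$ operations, a matrix $B$ with at most $k$ nonzero entries per row and the following property.*

*With probability at least $1-\rho$, every minimizer $\hat x$ of (3) with $\alpha=12r$ satisfies*

$$|\langle\xi,\hat x-x^\dagger\rangle|\le r\bigl(24\|x^\dagger\|_1+\delta/\sigma\bigr).$$

*This holds simultaneously for all $x^\dagger$, $d$ and $\delta$ in (1), and in case (i) for all $e$ supported in $T$.*

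*Proof.* If $\gamma$ is a positive probability vector, then $\|\Gamma^{1/2}v\|_2\le\|v\|_\infty$. So (17) follows from (5), and Lemma 11 applies.

We select $n$ such vectors by multiplicative weights [23]. For $t=1,\dots,n$, define probability vectors

$$\tilde\gamma^{(t)}_j\propto\exp\Bigl(\frac1{4r\sqrt n}\sum_{t'<t}\beta_j^{(t')}\Bigr),\qquad\gamma_j^{(t)}=\frac12\tilde\gamma_j^{(t)}+\frac1{2n},$$

where $\beta^{(t)}$ is given by Lemma 11 for $\gamma^{(t)}$. By (23), $\beta_j^{(t)}\le4r\sqrt n$ and $\sum_j\tilde\gamma_j^{(t)}\beta_j^{(t)}\le4r$.

The normalizing sum of $\tilde\gamma^{(t)}$ starts at $n$. Since $e^x\le1+2x$ on $[0,1]$, it grows by a factor of at most $1+2/\sqrt n$ in each round. Hence, for every $j$,

$$\frac1n\sum_t\beta_j^{(t)}\le\frac{4r}{\sqrt n}(\ln n+2\sqrt n)\le12r=\alpha.$$

Let $B$ be obtained by stacking the matrices $B_{\gamma^{(t)}}/n$. With probability at least $1-\rho$, all $n$ instances of (24) hold. Their average gives

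$$\|B(Ah-e)\|_1-\|Be\|_1\ge|\langle\xi,h\rangle|-\alpha\|h\|_1\quad\text{for all }h. \tag{25}$$

Take $h=\hat x-x^\dagger$. Comparing the values of (3) at $\hat x$ and $x^\dagger$ shows that the left side of (25) is at most $2\|Bd\|_1+\alpha(\|x^\dagger\|_1-\|\hat x\|_1)$. Since $\|h\|_1\le\|\hat x\|_1+\|x^\dagger\|_1$, we get

$$|\langle\xi,h\rangle|\le2\alpha\|x^\dagger\|_1+2\|Bd\|_1.$$

The second bound in (23) completes the proof. ∎

**Corollary 13** (sharp threshold). *Fix $\theta\in(0,1)$ with $1/\theta\notin\mathbb N$, and fix $\eta<1$. Let $p=m^{-\theta}$, let $\ln n=m^{o(1)}$, and put*

$$\eta_*(\theta)=1-2^{-1/\lfloor1/\theta\rfloor}.$$

*The following hold for all large $m$.*

(a) *If $\eta<\eta_*(\theta)$, then for every $A$, every $\xi$ and every $\ell^1$ clean bound $r$, the method of Theorem 12 satisfies (4) under arbitrary impulses with probability at least $1-1/m$. In particular, its error is at most $25r$ when $\|x^\dagger\|_1\le1$ and $\delta\le\sigma$.*

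(b) *If $\eta\ge\eta_*(\theta)$, then no method has this guarantee over all matrices, even with $25$ replaced by any function of $m$ and with success probability $2/3$.*

(c) *For symmetric impulses, the conclusion of (a) holds for every $\eta<1$.*

*Proof.* Let $k=\lfloor1/\theta\rfloor$, so that $1/(k+1)<\theta<1/k$. In (a) and (c), $g$ is a positive constant, and (6) holds for large $m$ with $\rho=1/m$. For (b), apply Theorem 4 and take $\sigma$ sufficiently small. ∎

*Remark 14.* The results also determine the order of the critical rate for polylogarithmic oversampling. Let $n\le m^{O(1)}$, $\rho=1/m$ and $p=(\ln m)^{-13}$. For large $m$, Theorem 12 applies with $k=\lceil\ln m/\ln\ln m\rceil$ and $\eta=1/(4k)$. Here $R^k=m^{O(1)}$, so the cost remains polynomial. Theorem 4 applies with $k=\lfloor\ln m/(14\ln\ln m)\rfloor$. The critical rate over all matrices is therefore of order $\ln\ln m/\ln m$.

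## 6. Recovery of the Whole Solution

*6.1. Sparse Solutions.* The hypothesis below asks that, up to a constant and a noise term, the simplest verifiable recovery condition of Juditsky and Nemirovski [24] hold coordinate by coordinate for $A_\Omega$.

**Corollary 15.** *Let Assumptions 2 and 3 hold. Suppose that $r=1/(144s)$ is an $\ell^1$ clean bound for each coordinate functional, and let $B_1,\dots,B_n$ be the matrices of Theorem 12. Start from $x^0=0$. Given $x^t$, let $z_j$ be the $j$-th coordinate of a minimizer of*

$$\|B_j(Ax-y^\delta)\|_1+12r\|x-x^t\|_1,$$

*and let $x^{t+1}$ keep the $s$ entries of $z$ that are largest in modulus. With probability at least $1-n\rho$, for all $s$-sparse $x^\dagger$ and all $t$,*

$$\|x^t-x^\dagger\|_1\le2^{-t}\|x^\dagger\|_1+\frac\delta{24\sigma}.$$

*Proof.* Theorem 12 is uniform in the signal, so it applies to $x^\dagger-x^t$. It gives

$$\|z-x^\dagger\|_\infty\le\Delta:=r\bigl(24\|x^t-x^\dagger\|_1+\delta/\sigma\bigr).$$

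If an index $j$ in the support is discarded, then some index outside the support is kept, and so $|x_j^\dagger|\le2\Delta$. Thus

$$\|x^{t+1}-x^\dagger\|_1\le3s\Delta=\tfrac12\|x^t-x^\dagger\|_1+\frac{\delta}{48\sigma},$$

and the claim follows by induction. ∎

The limiting error is linear in the dense noise alone. When $d=0$, the iterates converge to $x^\dagger$ whatever the size of the impulses.

*6.2. Quadratic Source Sets.* On the Euclidean ball, one estimate serves all error measures. The usual source sets $\{Sv:\|v\|_2\le1\}$ reduce to this case on replacing $A$ by $AS$. We combine Proposition 9 with the spectral subsampling constraint and semidefinite lifting of [12].

Take the family of Proposition 9 with $\Gamma=I$, and put

$$D=\frac{1-g}2A^TWA+\frac g8Q,\qquad\ell_b=(-\langle b,y^\delta\rangle,\varphi_b)\in\mathbb R^{1+n}.$$

Consider symmetric matrices $Y$ and $(Y_b)_{b\in\mathcal B}$, with rows and columns indexed by $0,\dots,n$, subject to

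$$\begin{gathered}Y\succeq0,\quad0\preceq Y_b\preceq Y,\quad Y_{00}=1,\quad\operatorname{tr}Y\le2,\quad w\sum_b\ell_b^TY_b\ell_b\le\Lambda,\\ w\sum_b\varphi_b\varphi_b^T\otimes(Y-Y_b)\preceq D\otimes Y.\end{gathered} \tag{26}$$

**Theorem 16.** *Let Assumptions 2(i) and 3 hold. With probability at least $1-\rho$, the following is true for all $\|x^\dagger\|_2\le1$, all $\|d\|_2\le\sigma$ and all $e$ supported in $T$. The program (26) is feasible, and for every feasible point, $\hat x=(Y_{01},\dots,Y_{0n})$ satisfies*

$$N(\hat x-x^\dagger)\le6r$$

*for every seminorm $N$ and every $\ell^2$ clean bound $r$ for $N$.*

*Proof.* The matrix Hoeffding inequality [25, Theorem 1.3] states that independent centered symmetric $n\times n$ matrices with $X_b^2\preceq E_b^2$ satisfy

$$\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum X_b\Bigr)\ge t\Bigr)\le n\exp\Bigl(-\frac{t^2}{8\|\sum E_b^2\|}\Bigr).$$

For a layer $\lambda$ and $b\in\lambda$, put

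$$z_b=Q^{-1/2}\varphi_b,\qquad S_\lambda=\Lambda^{-1}I+\sum_{b\in\lambda}z_bz_b^T,\qquad E_b=S_\lambda^{-1/2}z_bz_b^TS_\lambda^{-1/2}.$$

By Proposition 9, $\sum_{b\in\lambda}E_b^2\preceq2\Lambda I$ and $w\sum_\lambda S_\lambda\preceq2I$.

Let $I_b$ be as in Lemma 11. Apply the inequality to $X_b=(\mathbb EI_b-I_b)E_b$ with $t=\kappa\sqrt{2\Lambda}\le g/16$. Conjugate by $S_\lambda^{1/2}$ and sum over the layers. Since $\mathbb E(1-I_b)\le(1-g)/2$, Proposition 9(a) gives, with probability at least $1-\rho$,

$$w\sum_b(1-I_b)\varphi_b\varphi_b^T\preceq D. \tag{27}$$

Assume (27). Since $d^TWd\le\Lambda$, the choice $Y=(1,x^\dagger)(1,x^\dagger)^T$, $Y_b=I_bY$ is feasible.

For any feasible point, put $J=[-x^\dagger,\ I]$, $H=JYJ^T$, $H_b=JY_bJ^T$ and $h=\hat x-x^\dagger$. Then $H\succeq hh^T$ and $\operatorname{tr}H\le4$. We split $F=\operatorname{tr}(A^TWAH)$ as

$$F=w\sum_b\varphi_b^T(H-H_b)\varphi_b+w\sum_{I_b=0}\varphi_b^TH_b\varphi_b+w\sum_{I_b=1}\varphi_b^TH_b\varphi_b.$$

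Let $\mathbf e_j$ denote the standard basis vectors. Testing the last constraint of (26) on $\sum_{j=1}^n\mathbf e_j\otimes J^T\mathbf e_j$ bounds the first sum by $\operatorname{tr}(DH)$. By (27) and $H_b\preceq H$, the second sum has the same bound. If $I_b=1$, then $J^T\varphi_b=\ell_b+\langle b,d\rangle\mathbf e_0$. So the third sum is at most $2\Lambda+2d^TWd\le4\Lambda\le g$. Therefore

$$F\le(1-g)F+\frac g4(F+4)+g,$$

which gives $F\le8/3$. Hence $h^TQh\le\operatorname{tr}H+F<9$.

If $\langle\xi,\cdot\rangle\le N$, then $r$ is also an $\ell^2$ clean bound for $\xi$. By (5) and Proposition 9(c),

$$\langle\xi,h\rangle\le(\xi^TQ^{-1}\xi)^{1/2}(h^TQh)^{1/2}\le6r.$$

The supremum over such $\xi$ equals $N(h)$. ∎

Theorem 4 also applies to the Euclidean ball. In the setting of Corollary 13, the guarantee of Theorem 16 therefore has the same sharp threshold $\eta_*(\theta)$.

## 7. Conclusion

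For arbitrary matrices, the cost of randomly located impulses can be expressed through the cost of missing data. When $1/\theta$ is not an integer and $\ln n=m^{o(1)}$, the accuracy given by $m^{1-\theta}$ clean data can be guaranteed from $m$ noisy data, up to a constant, exactly when $\eta<1-2^{-1/\lfloor1/\theta\rfloor}$. Preconditioned $\ell^1+\ell^1$ regularization achieves this for each prescribed functional on the $\ell^1$ ball, and a semidefinite program achieves it in all seminorms on the Euclidean ball.

The threshold is a worst case over matrices, and a particular operator may tolerate more noise. We have not determined the threshold when $1/\theta$ is an integer, nor obtained one estimate for all seminorms on the $\ell^1$ ball. The logarithmic factors in (6) have not been optimized, and the algorithms have not been tested numerically.
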